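# PARTIAL OUTER CONVEXIFICATION FOR NONLINEAR CONTRACTION SEMIGROUPS IN SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-Up-Rounding is known to approximate relaxed trajectories of semilinear evolution equations by binary-controlled ones. We prove the same for $\dot x\in Ax+f(t,x,u,v)$ with an arbitrary nonlinear m-dissipative operator $A$ and $f$ Lipschitz in $x$, provided that the norm of the state space is uniformly Gâteaux differentiable. This covers Hilbert spaces and $L^p$, $1<p<\infty$. The semigroup need not be compact, smoothing or equicontinuous. The key step is that, in such spaces, forcing terms with values in a compact set produce a relatively compact set of solutions. It follows that m-dissipative equations with a continuous compact perturbation are locally solvable in these spaces, which answers a question of Schechter. A counterexample in an $L^1$-space shows that the answer is negative in general. Finally, binary-controlled trajectories are dense in the relaxed ones for all such $A$ and $f$ if and only if the norm is Gâteaux differentiable. This weaker condition does not suffice for Sum-Up-Rounding.

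**Mathematics Subject Classification.** 49M20, 49J45, 47H06, 47H20, 34G25.

## 1. Introduction

Many processes with on/off actuators are governed by PDEs that are not Lipschitz perturbations of linear ones. Examples are pipe networks with check valves, elastoplastic waves and degenerate diffusion. Their common framework is the theory of nonlinear contraction semigroups.

A standard approach to mixed-integer optimal control problems is to solve a convexified problem and round its solution. It was justified for ODEs by Sager, Bock and Diehl [17], and for semilinear PDEs by Hante and Sager [10, 11]. Manns and Kirches [15] removed the differentiability hypotheses of these works. Their proof relies on the variation of constants formula, and hence on the linearity of the unbounded operator. The subject of this article is what remains true without linearity.

We consider

$$
\begin{aligned}
\min_{x,u,v}\ & J(x,u)\\
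\text{s.t. }\ & \dot x(t)\in Ax(t)+f(t,x(t),u(t),v(t)),\quad x(0)=x_0,\\
& v(t)\in\{v_1,\dots,v_m\},\quad 0\le c(x(t),u(t))\quad\text{a.e. in }[0,T].
\end{aligned}\tag{MIOCP}
$$

The state space $X$ is a real Banach space. The operator $A$ may be nonlinear and multivalued. It is *m-dissipative*, which means that $R_\lambda:=(I-\lambda A)^{-1}$ is a nonexpansive map defined on all of $X$ for every $\lambda>0$. We write $D$ for the closure of its domain $D(A)$ and fix $x_0\in D$. The objective $J(\cdot,u)$ is continuous on $C([0,T],X)$. The function $c$ has finitely many real components and is uniformly Lipschitz in $x$.

Rounding leaves the continuous control $u$ unchanged, so we abbreviate $f_i(t,x):=f(t,x,u(t),v_i)$. For every admissible $u$ we assume the following.

**(L)** The maps $f_i:[0,T]\times D\to X$ are strongly measurable in $t$, $f_i(\cdot,x_0)\in L^1((0,T),X)$, and $\|f_i(t,x)-f_i(t,y)\|\le\ell(t)\|x-y\|$ with $\ell\in L^1(0,T)$.

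Let $\mathcal R$ be the set of measurable $\alpha:[0,T]\to[0,1]^m$ with $\sum_i\alpha_i=1$. Its $\{0,1\}^m$-valued elements are called *binary*. Partial outer convexification replaces the state equation by

$$
\dot x(t)\in Ax(t)+\sum_{i=1}^m\alpha_i(t)f_i(t,x(t)),\qquad x(0)=x_0. \tag{1.1}
$$

Denoting its solution by $x^\alpha$, we obtain the problems

$$
\min\ \{J(x^\beta,u):\ \beta\in\mathcal R\text{ binary},\ -\delta\le c(x^\beta,u)\},\tag{BC$_\delta$}
$$

$$
\min\ \{J(x^\alpha,u):\ \alpha\in\mathcal R,\ 0\le c(x^\alpha,u)\}.\tag{RC}
$$

For $\delta=0$, the first is (MIOCP).

**Definition 1.1** (Vanishing integrality gap, [15]). For $\alpha,\beta\in\mathcal R$ let
$$d(\alpha,\beta):=\max_i\max_{t\in[0,T]}\Big|\int_0^t(\alpha_i-\beta_i)\,ds\Big|.$$
A sequence $(\beta_n)_n\subset\mathcal R$ approximates $\alpha$ with *vanishing integrality gap* if $d(\alpha,\beta_n)\to0$.

This is equivalent to weak$^*$ convergence in $L^\infty$. In particular, $(\mathcal R,d)$ is compact.

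**Definition 1.2** (Sum-Up-Rounding, [17]). Given $\alpha\in\mathcal R$ and a grid $0=t_0<\dots<t_N=T$, define a binary $\beta$ successively. On $[t_k,t_{k+1})$, activate the smallest index $i$ that maximizes $\int_0^{t_{k+1}}\alpha_i-\int_0^{t_k}\beta_i$.

**Proposition 1.3** ([17]). *This control satisfies $d(\alpha,\beta)\le C\Delta t$, where $\Delta t$ is the mesh size and $C$ depends only on $m$.*

The method is therefore justified once $\alpha\mapsto x^\alpha$ is known to be continuous with respect to $d$; compare the abstract framework in [12]. Already for $f_i$ independent of $x$, this leads to an old question about the equation

$$
\dot x\in Ax+g(t),\qquad x(0)=x_0. \tag{1.2}
$$

Following Schechter [21], $A$ has *Gihman's property* if weak convergence of forcing terms $g$ with values in a fixed compact set implies uniform convergence of the solutions. Schechter studied it in order to decide whether $\dot x\in Ax+B(x)$ has a local solution whenever $B$ is continuous and compact.

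Positive results are known when $A$ is continuous [18], semilinear [20], or regularizing in a Hilbert space [19], and when the semigroup is compact or equicontinuous [9, 22]. Bothe [3] proved a measure-of-noncompactness estimate for (1.2) when $X^*$ is uniformly convex and the semigroup is equicontinuous. The recent account [4, Lem. 8.4] still uses both hypotheses. Equicontinuity is a smoothing property, and it fails already for the linear wave equation.

On the negative side, some non-densely defined linear operators lack Gihman's property [21], and Bothe's estimate can fail in general spaces [3]. The existence question was left open in [21] and, to our knowledge, has remained open.

### 1.1. Contribution

We show that every m-dissipative operator has Gihman's property if the norm of $X$ is uniformly Gâteaux differentiable. In such spaces we obtain, under (L),

$$
d(\alpha,\beta_n)\to0\quad\Longrightarrow\quad\|x^{\beta_n}-x^\alpha\|_{C([0,T],X)}\to0. \tag{1.3}
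$$

In the same spaces, we remove equicontinuity from Bothe's estimate and answer Schechter's question affirmatively. We answer it negatively in an $L^1$-space. We also characterize the spaces in which binary-controlled trajectories are dense in the relaxed ones for all $A$ and all $f_i$ satisfying (L).

### 1.2. Structure of the remainder

Section 2 contains the statements. The positive results are proved in Section 3, whose central step is Lemma 3.2. Section 4 gives an application and three counterexamples, and Section 5 concludes. Appendix A lists the facts on nonlinear semigroups that we use.

## 2. Main statement and consequences

**Definition 2.1** (Mild solution, [1, Sect. 4.1]). Let $g\in L^1((0,T),X)$. The *mild solution* $Sg\in C([0,T],D)$ of (1.2) is the uniform limit of the implicit Euler approximations $x_k=R_{h_k}(x_{k-1}+h_kg_k)$, as the step sizes $h_k$ tend to zero and the step functions with values $g_k$ tend to $g$ in $L^1$.

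A solution of $\dot x\in Ax+B(t,x)$, $x(0)=x_0$, is a function with $x=S(B(\cdot,x(\cdot)))$. Under (L), equation (1.1) has exactly one solution, by Proposition A.1 and Banach's fixed point theorem.

**Definition 2.2.** The norm of $X$ is *Gâteaux differentiable* if
$$\lim_{\varepsilon\to0}\frac{\|x+\varepsilon b\|-\|x\|}{\varepsilon}$$
exists for all $b\in X$ and $\|x\|=1$. It is *uniformly Gâteaux differentiable* if, for each fixed $b$, the limit is uniform in $\|x\|=1$.

A set $\mathcal G\subset L^1((0,T),X)$ is *tight* if for every $\varepsilon>0$ there is a finite set $K\subset X$ with
$$\int_0^T\operatorname{dist}(g(t),K)\,dt\le\varepsilon\quad\text{for all }g\in\mathcal G.$$

The norm is uniformly Gâteaux differentiable whenever $X^*$ is uniformly convex, but the condition does not imply reflexivity [6]. The measurable functions with values in a fixed compact set form a tight set.

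**Theorem 2.3.** *Let the norm of $X$ be uniformly Gâteaux differentiable and let $A$ be m-dissipative.*

1. *If $\mathcal G$ is tight, then $S(\mathcal G)$ is relatively compact in $C([0,T],X)$.*
2. *Let $\{g_n\}_n$ be tight and $g\in L^1((0,T),X)$. If $\int_0^t(g_n-g)\,ds\to0$ weakly in $X$ for every $t$, then $Sg_n\to Sg$ in $C([0,T],X)$.*

The first consequence is the nonlinear counterpart of [15, Prop. 2.3].

**Theorem 2.4.** *Under the hypotheses of Theorem 2.3 and (L), implication (1.3) holds for all $\alpha,\beta_n\in\mathcal R$.*

**Corollary 2.5.** *Assume the hypotheses of Theorem 2.4. Let $(\alpha,u)$ be feasible for (RC) and $\delta>0$. On every sufficiently fine grid, Sum-Up-Rounding yields $\beta$ such that $(\beta,u)$ is feasible for (BC$_\delta$) and*
$$|J(x^\beta,u)-J(x^\alpha,u)|<\delta.$$
*Moreover, (RC) with this $u$ held fixed has a minimizer.*

*Proof.* The first claim follows from Proposition 1.3, Theorem 2.4 and the continuity of $J$ and $c$. For the second, the feasible controls form a closed subset of the compact space $(\mathcal R,d)$, on which the objective is continuous. $\square$

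For a bounded subset $E$ of a Banach space, let $\chi(E)$ be the infimum of all $a>0$ such that finitely many balls of radius $a$ cover $E$. If $E$ lies in a closed subspace $Y$ and the centers are required to lie in $Y$, we write $\chi_Y(E)$. Then $\chi(E)\le\chi_Y(E)\le2\chi(E)$.

**Corollary 2.6.** *Assume the hypotheses of Theorem 2.3. Let $Y\subset X$ be a separable closed subspace, and let $g_n\in L^1((0,T),Y)$ with $\sup_n\|g_n(\cdot)\|\in L^1(0,T)$. Then, with the left side taken in $C([0,T],X)$,*
$$\chi(\{Sg_n\}_n)\le\int_0^T\chi_Y(\{g_n(t)\}_n)\,dt.$$

*Proof.* Take increasing finite sets $K_N\ni0$ whose union is dense in $Y$. The functions $d_N(t):=\sup_n\operatorname{dist}(g_n(t),K_N)$ are integrable and decrease to $\chi_Y(\{g_n(t)\}_n)$. Let $\tilde g_n(t)$ be the first nearest point to $g_n(t)$ in $K_N$. Then $\|Sg_n-S\tilde g_n\|\le\int_0^Td_N$, and $\{S\tilde g_n\}_n$ is relatively compact by Theorem 2.3. Let $N\to\infty$. $\square$

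**Theorem 2.7** (Dissipative plus compact).

1. *Assume the hypotheses of Theorem 2.3. Let $B:[0,T]\times D\to X$ be strongly measurable in $t$ and continuous in $x$. Suppose that for some $k\in L^1(0,T)$,*
$$\|B(t,x)\|\le k(t)(1+\|x\|),\qquad\chi(B(t,E))\le k(t)\chi(E)$$
*for all $t$, all $x\in D$ and all bounded $E\subset D$. Then $\dot x\in Ax+B(t,x)$, $x(0)=x_0$, has a solution on $[0,T]$. In particular, a local solution exists whenever $B:D\to X$ is continuous and maps bounded sets to relatively compact sets.*
2. *There are an $L^1$-space $X$, a single-valued, densely defined m-dissipative operator $A$, and a continuous map $B:X\to X$ with values in a line segment, such that $\dot x=Ax+B(x)$, $x(0)=0$, has no mild solution on any interval $[0,\tau]$, $\tau>0$.*

The next theorem describes the role of the norm for the relaxation.

**Theorem 2.8.**

1. *The norm of $X$ is Gâteaux differentiable if and only if the following holds: for every m-dissipative $A$, every $x_0\in D$, all $f_i$ satisfying (L) and every $\alpha\in\mathcal R$, the trajectory $x^\alpha$ is a uniform limit of trajectories of binary step functions.*
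2. *There is a space whose norm is continuously Fréchet differentiable away from $0$ and in which (1.3) fails for Sum-Up-Rounding, with a linear m-dissipative $A$ and constant $f_i$.*

In Hilbert spaces there is also an *a priori* estimate for a dense set of additive actuators.

**Proposition 2.9.** *Let $X$ be a Hilbert space, $A$ m-dissipative and $Z:=\operatorname{span}(D(A)-D(A))$. Let $f_i(t,x)=f_0(t,x)+b_i$ satisfy (L), with $b_i$ in the dense subspace $Z+Z^\perp$. Then there is $C>0$ such that*
$$\|x^\beta-x^\alpha\|_{C([0,T],X)}\le C\,d(\alpha,\beta)^{1/2}\quad\text{for all }\alpha,\beta\in\mathcal R.$$

**Remark 2.10.** These statements compare with earlier work as follows.

1. Theorem 2.4 drops the linearity of $A$ assumed in [11, 15]. It does not contain the result of [15], which holds for $C_0$-semigroups on every Banach space. By Theorem 2.8, a condition on the norm is unavoidable for nonlinear $A$.
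2. Corollary 2.6 is the estimate of [3] without equicontinuity and with a weaker condition on $X$.
3. Density results for m-dissipative inclusions are known when $X^*$ is uniformly convex; see [5]. The sufficiency part of Theorem 2.8(1) is a short adaptation of extremal aiming [13]. It selects modes by feedback from the state, so it says nothing about a prescribed rounding such as Sum-Up-Rounding.

## 3. Proof of Theorem 2.3 and its consequences

We first prove compactness for forcing terms with finitely many values. Then we identify the limits and derive the remaining positive results. Throughout, $[x,b]$ denotes the right derivative of the norm at $x$ in direction $b$; see Appendix A.

### 3.1. Concentration of the reachable set

Fix a finite set $K\subset X$ and put $L:=\max_{b\in K}\|b\|$. Let $\mathcal G_K$ be the set of measurable functions $g:[0,T]\to K$, and write $x_g:=Sg$. By a *distribution* we mean a finitely supported probability measure $P$ on $\mathcal G_K$. Consider Lévy's concentration function and an associated radius:

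$$
Q_t(P,a):=\sup_{z\in X}P\{g:\|x_g(t)-z\|\le a\},\qquad
\nu(t):=\inf\Big\{a>0:\ \inf_PQ_t(P,a)>0\Big\}.
$$

Since $Q_t$ is nondecreasing in $a$, the number $\inf_PQ_t(P,a)$ is positive for $a>\nu(t)$ and zero for $0<a<\nu(t)$.

Finite supports allow us to move the center of a ball into $D$. Indeed, let $E\subset D$ be finite, $z\in X$ and $\kappa>0$. We have $\|x-R_\lambda z\|\le\|x-R_\lambda x\|+\|x-z\|$, and $R_\lambda x\to x$ on $D$ as $\lambda\downarrow0$. So for small $\lambda$ the point $z':=R_\lambda z\in D$ satisfies

$$
\|x-z'\|\le\|x-z\|+\kappa\quad\text{for all }x\in E. \tag{3.1}
$$

**Lemma 3.1.** *Let $0\le s\le t\le T$.*

1. *If $a'>a+L(t-s)$, then $Q_s(P,a)\le Q_t(P,a')$ for every distribution $P$.*
2. *We have $\nu(0)=0$ and $\nu(t)\le\nu(s)+L(t-s)$.*
3. *If $\nu(t)=0$, then $\{x_g(t):g\in\mathcal G_K\}$ is relatively compact.*

*Proof.* Fix $z\in X$ and let $F$ be the set of $g$ in the support of $P$ with $\|x_g(s)-z\|\le a$. Apply (3.1) to $\{x_g(s):g\in F\}$ with $\kappa=a'-a-L(t-s)$. Let $w$ solve $\dot w\in Aw$, $w(s)=z'$. By (A.1), $\|x_g(t)-w(t)\|\le a'$ for all $g\in F$. This proves (1), and (2) follows because all trajectories start at $x_0$.

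If the set in (3) is not totally bounded, then for some $a>0$ it contains infinitely many points with mutual distances greater than $2a$. The uniform distribution on $n$ corresponding forcing terms has $Q_t(P,a)\le1/n$. Hence $\nu(t)\ge a$. $\square$

The idea of the next proof is as follows. Suppose that the states lie in a ball of radius about $r$, while every slightly smaller ball contains only a tiny fraction of them. Then few of them can be pushed outward by a given vector $b$, since shifting the center in direction $b$ would capture all of those in a smaller ball. So the forcing cannot increase the radius to first order. The combination of optimal centers with a uniformly Gâteaux differentiable norm is familiar from the theory of accretive operators; see Reich [16].

**Lemma 3.2.** *If the norm of $X$ is uniformly Gâteaux differentiable, then $\nu\equiv0$.*

*Proof.* The function $\nu(t)-Lt$ is nonincreasing. Hence $\nu$ is differentiable a.e. and $\nu(t)\le\int_0^t\nu'(s)\,ds$. It suffices to show that $\nu'\le0$ wherever it exists in $(0,T)$.

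Suppose that $\nu'(t)>3\eta$ for some $t\in(0,T)$ and $\eta>0$. Then $r:=\nu(t)>0$, because $\nu\ge0$ and the derivative vanishes at an interior minimum.

*Step 1: constants.* By uniform Gâteaux differentiability, homogeneity and the finiteness of $K$, there is $\varepsilon>0$ with

$$
\|x-\varepsilon b\|\le\|x\|-\varepsilon[x,b]+\varepsilon\eta\quad\text{whenever }\|x\|\ge r/2,\ b\in K. \tag{3.2}
$$

Fix $h\in(0,T-t)$ so small that

$$
\nu(t+h)>r+3\eta h,\qquad(2L+\eta)h\le\varepsilon\eta,\qquad Lh\le r/2. \tag{3.3}
$$

Put $\theta:=\inf_PQ_t(P,r+\eta h/4)>0$. Finally, let $\sigma\in(0,1)$ be arbitrary. None of the preceding constants depends on $\sigma$.

*Step 2: a distribution that is confined at time $t$ and spread out at time $t+h$.* By (3.3), there is a distribution $P_0$ with $Q_{t+h}(P_0,r+3\eta h)\le\sigma\theta/2$. By the definition of $\theta$, its support contains a set $F$ with $P_0(F)\ge\theta/2$ whose states at time $t$ lie in a ball of radius $r+\eta h/4$. By (3.1), there is $z'\in D$ with

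$$
\|x_g(t)-z'\|\le r+\eta h/2\quad\text{for all }g\in F. \tag{3.4}
$$

The conditional distribution $P:=P_0(\,\cdot\mid F)$ satisfies

$$
Q_{t+h}(P,r+3\eta h)\le\sigma. \tag{3.5}
$$

Lemma 3.1(1) then gives

$$
Q_s(P,r-Lh)\le\sigma\quad\text{for all }s\in[t,t+h]. \tag{3.6}
$$

*Step 3: few states are pushed outward.* Let $w$ solve $\dot w\in Aw$, $w(t)=z'$, and put $e_g:=x_g-w$. By (3.4) and (A.1),
$$\|e_g(s)\|\le r+\eta h/2+Lh\quad\text{for }g\in F,\ s\in[t,t+h].$$

Suppose that $[e_g(s),b]>2\eta$ for some $b\in K$. If $\|e_g(s)\|<r/2$, then $\|e_g(s)\|\le r-Lh$ by (3.3). Otherwise, (3.2) and (3.3) yield
$$\|e_g(s)-\varepsilon b\|\le r+\eta h/2+Lh-\varepsilon\eta\le r-Lh.$$
In both cases, $x_g(s)$ lies in a ball of radius $r-Lh$ centered at $w(s)$ or at one of the points $w(s)+\varepsilon b$, $b\in K$. These $|K|+1$ balls do not depend on $g$. Since $g(s)\in K$, (3.6) implies
$$P\{g:[e_g(s),g(s)]>2\eta\}\le(|K|+1)\sigma.$$
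Let $\mathbb E$ denote the average with respect to $P$. As $[e_g(s),g(s)]\le L$, we obtain

$$
\mathbb E\,[e_g(s),g(s)]\le2\eta+L(|K|+1)\sigma\quad\text{for all }s\in[t,t+h]. \tag{3.7}
$$

*Step 4: contradiction.* Average (A.1) over $P$ and use (3.4) and (3.7). Together with the lower bound from (3.5), this gives
$$(1-\sigma)(r+3\eta h)\le\mathbb E\|e_g(t+h)\|\le r+\tfrac12\eta h+2\eta h+Lh(|K|+1)\sigma.$$
Letting $\sigma\to0$ in the outer terms yields $3\eta h\le\frac52\eta h$, which is false. $\square$

### 3.2. Compactness and identification of the limit

*Proof of Theorem 2.3(1).* Let $(g_n)_n\subset\mathcal G_K$. By Lemmas 3.1(3) and 3.2 and a diagonal argument, a subsequence of $(Sg_n)_n$ converges at every rational multiple of $T$ in $[0,T]$. For every $N$, (A.1) gives
$$\|Sg_n-Sg_l\|_{C([0,T],X)}\le\max_{0\le k<N}\|(Sg_n-Sg_l)(kT/N)\|+2LT/N.$$
The subsequence is therefore uniformly Cauchy, and $S(\mathcal G_K)$ is relatively compact.

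Now let $\mathcal G$ be tight and $\varepsilon>0$, and choose $K$ as in Definition 2.2. Replacing $g(t)$ by its first nearest point in $K$ shows that every element of $S(\mathcal G)$ lies within distance $\varepsilon$ of $S(\mathcal G_K)$. Hence $S(\mathcal G)$ is totally bounded. $\square$

*Proof of Theorem 2.3(2).* Put $e_n:=Sg_n-Sg$ and $h_n:=g_n-g$. The set $\{h_n\}_n$ is tight. By part (1), we may assume that $e_n\to e$ uniformly, and we have to show $e=0$.

For $x\ne0$ write $[x,b]=\langle j(x),b\rangle$, where $j(x)\in X^*$ has norm one. For fixed $b$, this function is continuous on $X\setminus\{0\}$, because both $[\cdot,b]$ and $[\cdot,-b]=-[\cdot,b]$ are upper semicontinuous there.

Let $[s,t]$ be an interval on which $e$ has no zero, and let $\varepsilon>0$. Choose a finite $K$ with $\int_0^T\operatorname{dist}(h_n,K)\le\varepsilon$ for all $n$. The set $e([s,t])$ is compact and omits $0$. Sampling $j(e(\cdot))$ on a fine partition therefore gives a step function $j_*$ such that
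$$|\langle j(e_n(\tau))-j_*(\tau),b\rangle|\le\varepsilon\quad\text{for }\tau\in[s,t],\ b\in K\text{ and all large }n.$$
By (A.1),
$$\|e_n(t)\|-\|e_n(s)\|\le\int_s^t\langle j_*,h_n\rangle\,d\tau+\varepsilon T+2\varepsilon.$$
The integral tends to zero by hypothesis. As $\varepsilon$ is arbitrary, $\|e(t)\|\le\|e(s)\|$.

If $e(t)\ne0$ for some $t$, let $s$ decrease to the last zero of $e$ before $t$, which exists because $e(0)=0$. This gives $e(t)=0$, a contradiction. $\square$

### 3.3. Approximation by binary controls

Fix $\alpha\in\mathcal R$ and put $g_i:=f_i(\cdot,x^\alpha(\cdot))\in L^1((0,T),X)$. For $\beta\in\mathcal R$ let $z^\beta:=S(\sum_i\beta_ig_i)$, so that $z^\alpha=x^\alpha$. By (A.1) and (L),
$$\|x^\beta(t)-z^\beta(t)\|\le\int_0^t\ell\,\|x^\beta-x^\alpha\|\,ds.$$
Grönwall's inequality yields, in any Banach space,

$$
\|x^\beta-x^\alpha\|_{C([0,T],X)}\le e^{\|\ell\|_{L^1}}\|z^\beta-z^\alpha\|_{C([0,T],X)}. \tag{3.8}
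$$

*Proof of Theorem 2.4.* Suppose first that the $g_i$ are step functions. Then all functions $\sum_i\beta_ig_i$, $\beta\in\mathcal R$, take values in one bounded finite-dimensional set, so they form a tight set. Moreover, $d(\alpha,\beta_n)\to0$ implies
$$\int_0^t\sum_i(\beta_{n,i}-\alpha_i)g_i\,ds\to0\quad\text{for every }t.$$
Both properties extend to general $g_i$ by approximation in $L^1$, since the controls are bounded by one. (The second is also [15, Lem. 3.1].) Theorem 2.3(2) gives $z^{\beta_n}\to z^\alpha$, and (3.8) concludes the proof. $\square$

*Proof of sufficiency in Theorem 2.8(1).* Let the norm be Gâteaux differentiable. By (3.8), it suffices to approximate $z^\alpha=S(\sum_i\alpha_ig_i)$ by $z^\beta$ with binary $\beta$. The map $S$ is nonexpansive from $L^1$ to $C$. We may therefore assume that the $g_i$, and then $\alpha$, are continuous. For the same reason, a measurable binary $\beta$ can afterwards be replaced by a binary step function.

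Put $g:=\sum_i\alpha_ig_i$ and let $\varepsilon>0$. Consider pairs $(\tau,\beta)$, with $\beta$ measurable and binary on $[0,\tau)$, such that
$$\|z^\beta(t)-z^\alpha(t)\|\le\varepsilon(1+t)\quad\text{on }[0,\tau].$$
Order them by extension. The union of a chain is again such a pair, because a countable subchain has the same union and solutions are continuous. By Zorn's lemma there is a maximal pair.

Suppose that its $\tau$ is less than $T$, and put $e:=z^\beta(\tau)-z^\alpha(\tau)$. If $e=0$, any mode extends the pair for a short time. Otherwise $[e,\cdot]$ is linear, so $\sum_i\alpha_i(\tau)[e,g_i(\tau)-g(\tau)]=0$. Choose $i$ with $[e,g_i(\tau)-g(\tau)]\le0$ and continue with mode $i$. By upper semicontinuity, $[z^\beta-z^\alpha,g_i-g]\le\varepsilon$ for a short time, and (A.1) shows that the pair extends. Hence $\tau=T$. $\square$

*Proof of Proposition 2.9.* By Grönwall's inequality, the trajectories $x=x^\alpha$ are bounded, and their forcing terms $g$ are bounded in $L^1$, uniformly in $\alpha$.

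Let $a\in Az$. The constant $z$ is a solution with forcing $-a$. By (A.1), the function $\|x(t)-z\|-\int_0^t\|g+a\|\,ds$ is nonincreasing. So $\|x(\cdot)-z\|^2$ has variation bounded independently of $\alpha$. For $z,z'\in D(A)$,
$$2\langle z-z',x\rangle=\|x-z'\|^2-\|x-z\|^2+\|z\|^2-\|z'\|^2.$$
Also, $\langle b,x(\cdot)\rangle$ is constant for $b\in Z^\perp$. Hence each $\langle b_i,x^\alpha(\cdot)\rangle$ has variation bounded independently of $\alpha$.

For $e:=x^\beta-x^\alpha$, (A.2) and integration by parts give
$$\tfrac12\|e(t)\|^2\le\int_0^t\ell\|e\|^2ds+\sum_i\int_0^t(\beta_i-\alpha_i)\langle b_i,e\rangle\,ds\le\int_0^t\ell\|e\|^2ds+C\,d(\alpha,\beta).$$
Apply Grönwall's inequality. $\square$

### 3.4. Compact perturbations

*Proof of Theorem 2.7(1).* Define $x_n=Sg_n$ successively on intervals of length $1/n$ by
$$g_n(t):=B\big(t,x_n(\max\{t-1/n,0\})\big).$$
By the growth condition and Grönwall's inequality, the $x_n$ are uniformly bounded, so $\|g_n\|\le Ck$. Outside a null set, all $g_n$ take values in one separable closed subspace $Y$.

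Let $\mu(t)$ be the value of $\chi$ on $\{x_n|_{[0,t]}\}_n\subset C([0,t],X)$. The function $\mu$ is bounded and nondecreasing. Continuous functions on $[0,t]$ have compact range, so
$$\chi(\{x_n(s):s\le t,\ n\in\mathbb N\})\le\mu(t).$$
Corollary 2.6 on $[0,t]$ now gives $\mu(t)\le2\int_0^tk\mu\,ds$, whence $\mu\equiv0$. Along a subsequence, $x_n\to x$ uniformly. By dominated convergence, $g_n\to B(\cdot,x(\cdot))$ in $L^1$, and so $x$ is a solution.

For the local statement, multiply $B$ by a continuous cutoff with values in $[0,1]$ that equals one near $x_0$ and has bounded support. The product has relatively compact range, so the first part applies. $\square$

## 4. Examples

### 4.1. A pipe network with check valves

On a finite network $\Omega$ of bounded or semi-infinite pipes, consider
$$\partial_tp+\partial_sq=0,\qquad\partial_tq+\partial_sp+|q|q=0,$$
with check valves enforcing $q(s_k)\ge0$ at finitely many interior points $s_k$. Let $H=L^2(\Omega)$, and let $W$ consist of the edgewise $H^1$-functions whose flows balance at the vertices. For $q\in W$ put $\varphi(q):=\frac13\int|q|^3$ if all $q(s_k)\ge0$, and $\varphi(q):=\infty$ otherwise.

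On $X=H\times H$, define $(-q',r)\in A(p,q)$ to mean that $q\in W$, $\varphi(q)<\infty$ and
$$\varphi(\tilde q)-\varphi(q)\ge\langle p,\tilde q'-q'\rangle-\langle r,\tilde q-q\rangle\quad\text{for all }\tilde q\in W.$$
Adding two such inequalities shows that $A$ is dissipative. The inclusion $(p,q)-\lambda A(p,q)\ni(p_0,q_0)$ is solved by the minimizer $q\in W$ of the coercive, convex, lower semicontinuous functional
$$\tfrac12\|q-q_0\|^2+\tfrac12\|p_0-\lambda q'\|^2+\lambda\varphi(q),$$
together with $p=p_0-\lambda q'$. So $A$ is m-dissipative.

Corollary 2.5 therefore justifies Sum-Up-Rounding for distributed on/off pumps, injections and withdrawals satisfying (L). The system is hyperbolic, and neither the friction nor the valves are Lipschitz perturbations on $X$.

### 4.2. Necessity in Theorem 2.8(1)

Nonsmooth norms are a known source of counterexamples for nonlinear semigroups [3, 14]. The following one works for every such norm.

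If the norm is not Gâteaux differentiable at a unit vector $e$, there are distinct $p,q\in X^*$ of norm one with $p(e)=q(e)=1$. The function $\pi:=\max\{p,q\}$ is 1-Lipschitz and positively homogeneous, and $\pi(x+se)=\pi(x)+s$. Define
$$D(A):=\mathbb Re,\qquad A(se):=\{-y:\pi(y)=0\}.$$
Then $R_\lambda x=\pi(x)e$, so $A$ is m-dissipative. For $x_0=0$, the Euler scheme gives $(Sg)(t)=\big(\int_0^t\pi(g)\,ds\big)e$.

Since $p$ and $q$ are linearly independent, there is $b$ with $p(b)=1$ and $q(b)=-1$. Take $f_1=b$ and $f_2=-b$. As $\pi(\pm b)=1$, every binary control has the trajectory $te$. The relaxed control $\alpha=(\frac12,\frac12)$ has the trajectory $0$. $\square$

### 4.3. Proof of Theorem 2.8(2)

Linear operators without Gihman's property appear in [21]. The additional feature here is a smooth norm.

Let $X$ be the real Banach space of convergent complex sequences $x=(x_k)_{k\ge1}$, with limit $x_\infty$. Put
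$$N(x):=4|x_\infty|^2+\sum_k(|x_k|-1)_+^2.$$
The set $\{N\le1\}$ is convex and symmetric, and it lies between the sup-norm balls of radii $\frac12$ and $2$. Its Minkowski functional $\|\cdot\|$ is thus an equivalent norm, which is monotone in the moduli $|x_k|$.

On the open set $\{|x_\infty|<1\}$ the sum is locally finite, so $N$ is $C^1$ there. This set contains the closed unit ball. On the unit sphere we have $N(x)=1$, and convexity gives $N'(x)x\ge1$. By the implicit function theorem, the norm is $C^1$ away from $0$.

Let $Ax:=(\mathrm i\pi kx_k)_k$ on its maximal domain in $X$. The resolvent divides the $k$-th coordinate by $1-\mathrm i\pi k\lambda$, so $A$ is m-dissipative. Take $T=1$, initial value $0$, $f_{1,2}=\pm(1,1,\dots)$ and $\alpha=(\frac12,\frac12)$. Then $x^\alpha=0$.

Sum-Up-Rounding on $n$ equal intervals gives $\beta_{n,1}-\beta_{n,2}=\operatorname{sign}\sin(\pi nt)$ a.e. The Euler scheme acts coordinatewise, so the $n$-th coordinate of $x^{\beta_n}(1)$ has modulus
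$$\Big|\int_0^1e^{-\mathrm i\pi ns}\operatorname{sign}\sin(\pi ns)\,ds\Big|\ge\int_0^1|\sin(\pi ns)|\,ds=\frac2\pi.$$
Hence $\|x^{\beta_n}(1)\|\ge1/\pi$ for all $n$. $\square$

### 4.4. Proof of Theorem 2.7(2)

We use a clock and a buffer that feeds a conveyor, similar to supply chain models [8]. The conveyor stores the past of the forcing. The perturbation reads this record on intervals accumulating at time zero, a device reminiscent of Godunov's counterexample to Peano's theorem [7].

*The operator.* Let $X=\mathbb R\times\mathbb R\times L^1(0,\infty)$ with the sum norm. This is an $L^1$-space. With $\operatorname{Sign}(0)=[-1,1]$, define
$$A(\vartheta,q,\rho):=(1,-\rho(0),-\rho'),\qquad D(A):=\{(\vartheta,q,\rho):\rho\in W^{1,1}(0,\infty),\ \rho(0)\in\operatorname{Sign}(q)\}.$$
The domain is dense. The resolvent equation with right side $(\vartheta_0,q_0,\rho_0)$ reads
$$\vartheta=\vartheta_0+\lambda,\qquad q+\lambda w=q_0,\quad w\in\operatorname{Sign}(q),\qquad\rho+\lambda\rho'=\rho_0,\quad\rho(0)=w.$$
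It has exactly one solution. For the differences of two solutions, monotonicity of $\operatorname{Sign}$ and the explicit formula for $\rho$ give
$$|\Delta q|+\lambda|\Delta w|=|\Delta q_0|,\qquad\|\Delta\rho\|_{L^1}\le\lambda|\Delta w|+\|\Delta\rho_0\|_{L^1}.$$
Hence $A$ is m-dissipative.

Let $b:=(0,1,0)$ and $x_0=0$. For measurable $\phi$ with $|\phi|\le1$, extended by zero to negative times,

$$
S(\phi b)(t)=\big(t,0,\phi(t-\cdot)\big). \tag{4.1}
$$

Indeed, the right side is a $C^1$-solution if $\phi$ is smooth and vanishes near $0$. The general case follows by approximation in $L^1$.

*The perturbation.* For $n\in\mathbb N_0$ and $a\in[0,1]$ put
$$\gamma(n+a)(s):=(1-a)\sin((n+1)\pi s)+a\sin((n+2)\pi s),\qquad s\in[0,1].$$
The curve $\gamma:[0,\infty)\to C([0,1])$ is continuous and injective. Its values are bounded by one and vanish at $s=0$ and $s=1$.

As $\xi\to\infty$, $\gamma(\xi)$ tends weakly to zero in $L^1(0,1)$, whereas $\|\gamma(\xi)\|_{L^1}\ge\|\gamma(\xi)\|_{L^2}^2\ge\frac14$. So $\gamma(\xi_n)$ has no $L^1$-convergent subsequence if $\xi_n\to\infty$. Thus $\gamma$ is a homeomorphism onto a closed subset of $L^1(0,1)$. By Tietze's theorem, there is a continuous $\Lambda:L^1(0,1)\to[0,\infty)$ with $\Lambda(\gamma(\xi))=\xi$.

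For $k\ge1$ and $\vartheta\in I_k:=[2^{-k},2^{-k+1}]$ define
$$H_k(\vartheta,\rho)(s):=2^{k+1}\rho\big(\vartheta-2^{-k-1}(1+s)\big),\qquad s\in(0,1),$$
$$\psi(\vartheta,q,\rho):=2^{-k}\,\gamma\big(1+\Lambda(H_k(\vartheta,\rho))\big)(2^k\vartheta-1).$$
Set $\psi:=0$ for $\vartheta\notin(0,1]$.

The map $H_k:I_k\times L^1(0,\infty)\to L^1(0,1)$ is continuous, by continuity of translations. So $\psi$ is continuous on each strip $\vartheta\in I_k$. It vanishes on the boundaries of these strips and satisfies $|\psi|\le\min\{|\vartheta|,1\}$. Hence $\psi$ is continuous on $X$. The map $B:=\psi b$ is therefore continuous, with values in the segment $[-b,b]$.

*Nonexistence.* Suppose that $x$ is a solution on $[0,\tau]$, and put $\phi(t):=\psi(x(t))$. Then $x$ is given by (4.1). For all $k$ with $I_k\subset[0,\tau]$ let
$$\phi_k(s):=2^k\phi(2^{-k}(1+s)),\qquad s\in[0,1].$$
For $t\in I_k$ we have $H_k(t,\phi(t-\cdot))=\phi_{k+1}$. Therefore $\phi_k=\gamma(1+\Lambda(\phi_{k+1}))$, and so
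$$\Lambda(\phi_{k+1})=\Lambda(\phi_k)-1\quad\text{for all large }k.$$
This contradicts $\Lambda\ge0$. $\square$

By (4.1), the modes $f_{1,2}=\pm b$ also show that the relaxation can fail for a densely defined, single-valued operator. Every binary-controlled trajectory has distance $T$ from the trajectory of $\alpha=(\frac12,\frac12)$.

## 5. Conclusion

For $C_0$-semigroups, Manns and Kirches showed that rounding converges under no more regularity than is needed for mild solutions. The same holds for every m-dissipative operator under (L) when the norm is uniformly Gâteaux differentiable. The variation of constants formula is replaced by Lemma 3.2, which uses only the comparison inequality (A.1) and the resolvent estimate (3.1). That lemma also gives existence for compact perturbations in these spaces, while Section 4.4 rules out such a theorem for all Banach spaces.

Gâteaux differentiability characterizes the spaces in which the relaxation is always exact, in the sense of Theorem 2.8(1). For (1.3) to hold for all data, it is necessary but not sufficient, and uniform Gâteaux differentiability is sufficient. The two conditions coincide in finite dimensions. We do not know whether the uniform condition is necessary in infinite dimensions. Problems in which the integer control changes $A$ itself are not covered.

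## Appendix A. Results from nonlinear semigroup theory

For $x,b\in X$ let
$$[x,b]:=\lim_{\varepsilon\downarrow0}\frac{\|x+\varepsilon b\|-\|x\|}{\varepsilon}=\inf_{\varepsilon>0}\frac{\|x+\varepsilon b\|-\|x\|}{\varepsilon}.$$
This function is jointly upper semicontinuous, and $|[x,b]|\le\|b\|$. If the norm is Gâteaux differentiable and $x\ne0$, then $[x,\cdot]$ is a linear functional of norm one.

**Proposition A.1** ([2]; [1, Chaps. 3 and 4]). *Let $A$ be m-dissipative on a real Banach space $X$.*

1. *$R_\lambda x\to x$ as $\lambda\downarrow0$ for every $x\in D$.*
2. *For every initial time, every initial value in $D$ and every integrable forcing term, there is a unique mild solution. It is continuous with values in $D$. Restrictions of mild solutions to subintervals are mild solutions, and so are $C^1$-solutions.*
3. *Mild solutions $x,y$ with forcing terms $g,\tilde g$ satisfy, for $s\le t$,*
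$$\|x(t)-y(t)\|\le\|x(s)-y(s)\|+\int_s^t[x-y,g-\tilde g]\,d\tau. \tag{A.1}$$
*In particular, $\|Sg-S\tilde g\|_{C([0,T],X)}\le\|g-\tilde g\|_{L^1}$. In a Hilbert space,*
$$\tfrac12\|x(t)-y(t)\|^2\le\tfrac12\|x(s)-y(s)\|^2+\int_s^t\langle x-y,g-\tilde g\rangle\,d\tau. \tag{A.2}$$
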